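# PINNs and Boundary Layers: Optimal A Priori Error Exponents for Shallow Sigmoid Networks on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zerbinati (2022) bounds the error of a shallow sigmoid PINN with $N$ neurons, $n$ interior points and $m$ boundary points by $N^{-1/2}+n^{-1/4}+m^{-1/4}$. We find the best exponents for the $H^2$ error in second order Dirichlet problems on the unit ball of $\mathbb R^d$, $d\ge2$. The points are uniformly random, the outer weights are bounded in $\ell_1$, the solution lies in the corresponding Barron ball, and the neurons are bounded in $W^{2,p}$ with $\max\{2,(d+1)/4\}<p\le\infty$. With $\beta=\frac12-\frac1p$, the exponent of $N$ is $\frac12+\frac{d+1}{d-1}\beta$ and that of $n$ is $\beta$. The boundary term is stretched exponential for $d\le7$. For $d\ge8$ its best exponent, in an estimate that allows a training tolerance, is $\frac12+\frac{d+1}{d-7}\beta$.

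## 1. Introduction

Physics Informed Neural Networks (PINNs) minimize the residual of a differential equation at finitely many points. Zerbinati (2022) treated them as a discrete Galerkin Least Squares (GaLS) method. Using the Rademacher bounds of Hong et al. (2021), that paper arrived at an error of order
$$N^{-1/2}+n^{-1/4}+m^{-1/4}\tag{1}$$
for solutions in the Barron space of a bounded sigmoid dictionary. It noted that computations converge faster, and argued from the optimality of Maurey's rate that the gap cannot be closed for sigmoids.

Later work has refined such bounds in other settings. For squared ReLU networks and Barron solutions, Xu et al. (2025) obtain an $H^{1/2}$ error of order $\min(n,m)^{-(3d+2)/(12d+4)}$, up to a logarithm. In general the usual loss controls no Sobolev norm above $H^{1/2}$, see Müller and Zeinhofer (2022). Stronger norms have been reached by changing the loss in Bonito et al. (2024), by building the boundary condition into the network in Tepakbong et al. (2026), and by imposing an inverse inequality in Ling et al. (2026). Lower bounds are known for Besov classes in Bonito et al. (2024), for noisy data in Zhao and Lu (2026), and for sampling Fourier–Barron functions in Voigtlaender (2022). None of these determines the exponents in (1).

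We determine them for the $H^2$ error on the unit ball, with uniformly random points and the unmodified loss. Sigmoid neurons with free weights are not bounded in $H^2$, so boundedness restricts the dictionary. We admit every neuron that satisfies a fixed bound in $W^{2,p}$, however large its weights. The case $p=2$ is the hypothesis stated in Zerbinati (2022), and $p=\infty$ is the uniform bound that its Rademacher argument needs. Throughout we assume
$$d\ge2,\qquad 2\le p\le\infty,\qquad p>(d+1)/4,$$
the last condition being automatic for $d\le6$. We set
$$\beta=\frac12-\frac1p,\qquad \alpha=\frac12+\frac{d+1}{d-1}\beta,\qquad \gamma=\frac12+\frac{d+1}{d-7}\beta\quad(d\ge8).$$
For a solution in the Barron unit ball and an $\ell_1$-constrained network trained to tolerance $\varepsilon$, we prove that the expected error is at most
$$\delta:=\varepsilon+N^{-\alpha}+n^{-\beta}+\begin{cases}\exp(-m^{1/(3d+3)}),&d\le7,\\ m^{-\gamma},&d\ge8,\end{cases}\tag{2}$$
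up to a constant and a power of $\log(1/\delta)$. For $p>2$ none of $\alpha,\beta,\gamma$ can be increased, already for the Laplacian. The lower bound in $N$ holds for all $C^2$ activations and all weights. The lower bound in $n$ holds for every algorithm, with exact data.

For $p=\infty$ the exponents are $\frac d{d-1}$, $\frac12$ and $\frac{d-3}{d-7}$. In our range of $p$, the bound (1) holds for $p>4$ and fails for $p<4$. Polylogarithmically many boundary points suffice up to dimension seven. From dimension eight on they do not, even for exact minimizers.

Section 2 fixes the least squares problem. Section 3 shows that steep admissible neurons are boundary layers and derives the approximation rate. Section 4 proves the estimate, and Section 5 proves the lower bounds.

## 2. Galerkin Least Squares

Let $\Omega$ be the open unit ball and $X=H^2(\Omega)$. We give $\Omega$ and $\partial\Omega$ their uniform probability measures, and write $\|\cdot\|_\Omega$ and $\|\cdot\|_{\partial\Omega}$ for the $L^2$ norms. The problem is
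$$\mathcal Lu:=\sum_{|\mu|\le2}A_\mu\partial^\mu u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$

**Assumption 2.1.** The $A_\mu$ are bounded Borel functions, and
$$\|v\|_X\le C\big(\|\mathcal Lv\|_\Omega+\|v\|_{H^{3/2}(\partial\Omega)}\big)\qquad\forall v\in X.$$

This holds, for example, for the Laplacian, and it is in force from now on. Positive constants $c,C$ may depend on $d$, $p$, $\mathcal L$ and the bound $K$ of Definition 2.

Let $x_1,\dots,x_n\in\Omega$ and $y_1,\dots,y_m\in\partial\Omega$ be independent and uniform. The discrete seminorms are
$$|v|_\Omega^2=\frac1n\sum_iv(x_i)^2,\qquad |v|_{\partial\Omega}^2=\frac1m\sum_jv(y_j)^2,\qquad \|v\|_h^2=|\mathcal Lv|_\Omega^2+|v|_{\partial\Omega}^2 .$$
Thus $\|u-v\|_h^2$ is the PINN loss of $v$. By the trace theorem, $\mathbb E\|v\|_h\le C\|v\|_X$ for each fixed $v\in X$.

Let $\mathcal P_k$, $k\ge1$, be the polynomials of degree at most $k$ restricted to $\partial\Omega$, and let $\nu_k\le Ck^{d-1}$ be its dimension. Expansion in spherical harmonics gives
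$$\|P\|_\infty\le\nu_k^{1/2}\|P\|_{\partial\Omega},\qquad\|P\|_{H^{3/2}(\partial\Omega)}\le Ck^{3/2}\|P\|_{\partial\Omega}\qquad\forall P\in\mathcal P_k.\tag{3}$$
We compare discrete and continuous norms by three known results.

**Theorem 1.** Let $n\ge2$ and $\ell\ge1$.

1. (Srebro et al. (2010), Theorem 1.) Let $\mathcal F$ be a class of functions on $\Omega$ bounded by $B$, with Rademacher complexity at most $R$ on every $n$ points. With probability at least $1-1/n$,
$$\|v\|_\Omega^2\le2|v|_\Omega^2+C\big(R^2\log^3n+B^2n^{-1}\log n\big)\qquad\forall v\in\mathcal F.$$
2. (Matrix Chernoff bound, Tropp (2012); see also Cohen et al. (2013).) Put $\kappa=\nu_k(\ell+\log\nu_k)/m$. With probability at least $1-2e^{-\ell}$, all $P\in\mathcal P_k$ satisfy $|P|_{\partial\Omega}^2\le C(1+\kappa)\|P\|_{\partial\Omega}^2$ and, if $\kappa\le1/8$, also $\|P\|_{\partial\Omega}^2\le2|P|_{\partial\Omega}^2$.
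3. (Relative Vapnik–Chervonenkis inequality, see Boucheron et al. (2005).) With probability at least $1-e^{-\ell}$, every spherical cap $U$ contains at most $C(m|U|+\ell+\log m)$ of the $y_j$.

## 3. Physics Informed Neural Network

**Definition 2 (Barron space).** Let $\sigma(\xi)=1/(1+e^{-\xi})$, fix $K>0$, and set
$$\mathbb D_p=\{\phi=\sigma(w\cdot x+b):\ w\in\mathbb R^d,\ b\in\mathbb R,\ \|\phi\|_{W^{2,p}(\Omega)}\le K\}.$$
For nonempty $\mathbb D\subset\mathbb D_p$, let $\Sigma_{N,M}(\mathbb D)$ consist of the sums $\sum_{j\le N}c_j\phi_j$ with $\phi_j\in\mathbb D$ and $\sum|c_j|\le M$. Let $B_1(\mathbb D)$ be the closure of $\bigcup_N\Sigma_{N,1}(\mathbb D)$ in $X$. We write $\|\cdot\|_{\mathcal K}$ for the norm with unit ball $B_1(\mathbb D_p)$.

By homogeneity we take $M=1$. A *PINN trained to tolerance* $\varepsilon\ge0$ is a measurably chosen $u_h\in\Sigma_{N,1}(\mathbb D)$ with
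$$\|u-u_h\|_h\le\inf_{v\in\Sigma_{N,1}(\mathbb D)}\|u-v\|_h+\varepsilon .$$

We use the notation
$$s=\frac{d+1}2,\qquad a=2-\frac sp\in(0,2],\qquad\langle w\rangle=1+|w|,\qquad E_w(x)=e^{w\cdot x-|w|}.$$
Note that $2-a-s/2=-s\beta$ and $\gamma=1+2a/(d-7)$. Given a unit vector $\omega$, we write $x=(1-t)\omega+x'$ with $x'\perp\omega$, so that $|x'|^2\le2t$ on $\Omega$. The cap $\{t\le\rho\}$ has volume comparable to $\rho^s$ for $\rho\le2$. It follows that
$$\|E_w\|_{L^q(\Omega)}\asymp\langle w\rangle^{-s/q},\qquad\text{and similarly}\qquad\int_{\partial\Omega}E_w\le C\langle w\rangle^{-(d-1)/2}.\tag{4}$$
Also, $E_wE_{w'}=e^{|w+w'|-|w|-|w'|}E_{w+w'}$, with a factor at most one.

**Lemma 3.** There is $\lambda_0$ with the following property. For $\phi\in\mathbb D_p$, write one of $\phi$ and $1-\phi$ as $\psi=\sigma(w\cdot x+b)$ with $b\le0$. If $|w|\ge\lambda_0$, then $e^{|w|+b}\le1/16$. In all cases
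$$|\nabla^k\psi|\le C_k\langle w\rangle^{k-a}E_w\ \text{ on }\overline\Omega\quad(k\ge0),\qquad\|\psi\|_X\le C\langle w\rangle^{-s\beta}.\tag{5}$$

*Proof.* Let $\lambda=|w|\ge4$ and $\zeta=\min(\lambda+b,0)$. The slab $\zeta-2\le w\cdot x+b\le\zeta-1$ has width $1/\lambda$ and lies in $-\frac12\le w\cdot x/\lambda\le1-1/\lambda$. Its volume in $\Omega$ is therefore at least $c\lambda^{-s}$.

Since $\sigma''(\xi)\ge ce^\xi$ for $\xi\le-1$, we get $K\ge c\lambda^2e^\zeta\lambda^{-s/p}$, that is, $e^\zeta\le C\lambda^{-a}$. For large $\lambda$ this is less than $1/16$, so $\zeta=\lambda+b$. Now (5) follows from $|\sigma^{(k)}(\xi)|\le C_ke^\xi$ and (4). For bounded $|w|$ it is immediate. ∎

Conversely, every such layer lies in the Barron space.

**Lemma 4.** Each $E_w$ is a series $\sum c_j\phi_j$ with $\phi_j\in\mathbb D_p$ and $\sum|c_j|\le C\langle w\rangle^a$.

*Proof.* Put $\tilde E_w=\theta_0\langle w\rangle^{-a}E_w$ and
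$$\phi_w=\tilde E_w/(1+\tilde E_w).\tag{6}$$
This is a sigmoid neuron. By (4) its $W^{2,p}$ norm is at most $C\theta_0$, so it lies in $\mathbb D_p$ for small $\theta_0$. We have
$$\tilde E_w=\phi_w+\sum_{j\ge2}(-\tilde E_w)^j,$$
and $\tilde E_w^j$ equals $\tilde E_{jw}$ times a factor at most $j^2\theta_0^{j-1}$. Choose $\theta_0$ so that these factors sum to at most $1/2$. Iterating the identity expands $\tilde E_w$ with coefficients of total size at most $2$. ∎

**Lemma 5.** For $\Lambda\ge\lambda_0$ and an integer $L\ge1$, there is a space $V\subset X$ of dimension at most $C\Lambda^{(d-1)/2}L^{d+1}$ such that every $\phi\in\mathbb D_p$ with $|w|\le\Lambda$ lies within $C\Lambda^22^{-L}$ of $V$.

*Proof.* We include the constants in $V$ and approximate $\psi$. Put $F(y)=y/(1+y)$. For $\lambda\ge\lambda_0$, a unit vector $\omega$, and $\zeta=(\zeta_0,\zeta_1,\zeta')\in\mathbb C^{d+1}$ with $|\zeta|\le1/4$, consider
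$$\Psi_\zeta(x)=F\big(\zeta_0\exp(-(1+\zeta_1)\lambda t+\sqrt\lambda\,\zeta'\cdot x')\big).$$
The exponent has real part at most $-\frac34\lambda t+\frac14\sqrt{2\lambda t}\le\frac1{24}$, so the argument of $F$ has modulus less than $1/2$. Hence $\zeta\mapsto\Psi_\zeta$ is holomorphic, with $\|\Psi_\zeta\|_X\le C\lambda^2$. By Cauchy's estimate, its Taylor polynomial of degree $L-1$ has error at most $C\lambda^22^{-L}$ for $|\zeta|\le1/8$. This polynomial has at most $L^{d+1}$ coefficients, which we put in $V$.

Let $\lambda$ run over a geometric grid in $[\lambda_0,\Lambda]$ of ratio $1+c$, and $\omega$ over a $c\lambda^{-1/2}$-net of the sphere. There are at most $C\Lambda^{(d-1)/2}$ pairs. For small $c$, each $\psi$ with $\lambda_0\le|w|\le\Lambda$ equals some $\Psi_\zeta$ with $|\zeta|\le1/8$, because $\zeta_0=e^{w\cdot\omega+b}\le1/16$.

For the remaining neurons, $(y,w)\mapsto F(ye^{w\cdot x})$ is holomorphic near the compact set $[0,1]\times\{|w|\le\lambda_0\}$. The same argument applies with a bounded number of Taylor expansions. ∎

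We now apply Maurey's method only to the steep neurons. Splittings of this kind go back to Makovoz (1996) and Siegel and Xu (2021). The small norm of neurons near the boundary was used for ReLU networks by DeVore et al. (2023).

**Theorem 6.** For $\mathbb D\subset\mathbb D_p$, $u\in B_1(\mathbb D)$ and $N\ge2$, there is $v\in\Sigma_{N,1}(\mathbb D)$ with $\|u-v\|_X\le CN^{-\alpha}\log^CN$.

*Proof.* We may assume that $N$ is large and $u$ is a finite sum. Take $L=\lceil C\log N\rceil$ and $\Lambda=(cN/L^{d+1})^{2/(d-1)}$, so that $\dim V<\lfloor N/2\rfloor$ and $\Lambda^22^{-L}\le N^{-\alpha}$.

The terms with $|w|\le\Lambda$ form a multiple of a convex combination of signed neurons. By Carathéodory's theorem, a convex combination of at most $N/2$ of them has the same orthogonal projection on $V$. The replacement costs $CN^{-\alpha}$.

Split the other terms into four groups, according to the sign of the coefficient and to whether $\phi=\psi$ or $\phi=1-\psi$. Maurey's lemma, see Pisier (1981), says that a convex combination of Hilbert space vectors of norm at most $R$ is within $Rk^{-1/2}$ of an average of $k$ of them. Apply it to the $\psi$ in each group with $k=\lfloor N/8\rfloor$. The constants are reproduced exactly, so by (5) the cost is $CN^{-1/2}\Lambda^{-s\beta}\le CN^{-\alpha}\log^CN$. Neither step increases the $\ell_1$ norm. ∎

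## 4. A Priori Error Estimate

We bound both terms of Assumption 2.1 on $\Sigma=\bigcup_N\Sigma_{N,2}(\mathbb D_p)$, leaving a small multiple of $\|\cdot\|_X$ to be absorbed. This is the pattern of Cheung et al. (2018) for kernel collocation. In place of an inverse inequality we use the radial differences
$$D_tv(x)=\sum_{j=0}^r(-1)^j\binom rjv((1-jt)x),\qquad r=d+2,\quad0<t\le\frac1{2r}.$$
They annihilate constants, and $E_w(\varrho x)\le E_{w/2}(x)$ for $\frac12\le\varrho\le1$. So (5) gives, for $\phi\in\mathbb D_p$ and $|\mu|\le2$,
$$|D_t\partial^\mu\phi|\le C\min(1,t\langle w\rangle)^r\langle w\rangle^{|\mu|-a}E_{w/2}.\tag{7}$$

**Lemma 7.** Let $\theta\in(0,1)$ and $n\ge n_0(\theta)$. With probability at least $1-1/n$, all $z\in\Sigma$ satisfy
$$\|\mathcal Lz\|_\Omega\le\theta\|z\|_X+2|\mathcal Lz|_\Omega+C_\theta n^{-\beta}\log^2n .$$

*Proof.* Put $\rho=n^{-1/s}$, $\tau=c\theta^2\rho$ and $A=\{1-\tau<|x|<1\}$. For $v=\partial^\mu z$ with $|\mu|\le2$, write
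$$v(x)=\frac1\rho\int_0^\rho\Big(D_tv(x)-\sum_{j=1}^r(-1)^j\binom rjv((1-jt)x)\Big)dt .$$
By (7) and (4), $\|D_tv\|_\Omega\le C\rho^{s\beta}=Cn^{-\beta}$. By Cauchy–Schwarz in $t$ and polar coordinates, each other term has squared $L^2(A)$ norm at most $C(\tau/\rho)\|v\|_\Omega^2$. For small $c$ this gives
$$\|\mathcal Lz\|_{L^2(A)}\le\theta\|z\|_X+Cn^{-\beta}.$$

Outside $A$ we have $E_w\le e^{-\tau|w|}$, so (5) gives $|\mathcal L\phi|\le B:=C_\theta n^{1/p}$. Moreover $|\mathcal L\psi|\le1/n$ there if $|w|>n$ or $b<-3n$. The other parameters lie in a box of side $O(n)$, on which $\mathcal L\psi$ is $Cn^2$-Lipschitz in $(w,b)$. Hence the functions $1_{\Omega\setminus A}\mathcal L\phi$ have a uniform $1/n$-net of size $n^C$.

By the finite class bound and invariance under convex hulls, $\{1_{\Omega\setminus A}\mathcal Lz:z\in\Sigma\}$ has Rademacher complexity at most $CB\sqrt{\log n/n}$. Theorem 1(1) completes the proof. ∎

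On the boundary we use the shape of the layers. At depth $t$, a network oscillates tangentially only on scales above roughly $\sqrt t$.

**Lemma 8.** For $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ with the following property. Let $L\ge1$ and the integer $J\ge1$ satisfy
$$L^{2d}J^{d+2}2^{\max(d-7,0)J}\le c_\theta m,\tag{8}$$
and put $T_J=4^{-aJ}\big(2^{-(d-1)J}+(L+\log m)/m\big)$. With probability at least $1-5e^{-L}$, all $z\in\Sigma$ satisfy
$$\|z\|_{H^{3/2}(\partial\Omega)}\le\theta\|z\|_X+C_\theta\big(L^3|z|_{\partial\Omega}+e^{-L}+L^{d+2}T_J\big).$$

*Proof.* Let $\eta>0$ be small. Constants without a subscript will not depend on it. For $j\ge0$ set
$$t_j=4^{-j}\eta^2L^{-2},\qquad k_j=\big\lceil t_j^{-1/2}(L+2\log(1/t_j))\big\rceil,\qquad Z=\|z\|_X+e^{-L}.$$
Then $L\le k_0\le C_\eta L^2$, $k_0t_0\le C\eta\log(1/\eta)$ and $k_j\le C(1+j)2^jk_0$.

*Step 1: polynomial approximation.* On $\partial\Omega$, the function $z-D_tz$ is a constant plus a combination, of bounded $\ell_1$ norm, of functions $\sigma(\varrho|w|\xi+b)$. Here $\xi=w\cdot x/|w|$ and $\frac12\le\varrho\le1-t$.

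Consider the ellipse with foci $\pm1$ and semi-axes $\cosh\sqrt t$ and $\sinh\sqrt t$. Inside it these functions of $\xi$ are holomorphic and bounded by one. Indeed, if $|w|\ge\lambda_0$, then $\varrho\cosh\sqrt t\le1$ and the argument has real part at most $-\log16$. Otherwise its imaginary part is at most $\pi/2$ in modulus, since $\eta$ is small.

By Bernstein's theorem, their Chebyshev sums of degree $k$ have error at most $2t^{-1/2}e^{-k\sqrt t}$ on $[-1,1]$. So there are $P_j\in\mathcal P_{k_j}$ with
$$\|z-D_{t_j}z-P_j\|_{L^\infty(\partial\Omega)}\le Ct_j^{3/2}e^{-L}.\tag{9}$$
For $x\in\partial\Omega$, $D_tz(x)$ is a combination of second differences along the radius, so
$$|D_tz(x)|\le Ct\int_{1-rt}^1|\nabla^2z(\varrho x)|\,d\varrho .$$
Thus $\|D_tz\|_{\partial\Omega}\le Ct^{3/2}\|z\|_X$. With (9), $P_j\to z$ in $L^2(\partial\Omega)$ and $\|P_j-P_{j-1}\|_{\partial\Omega}\le Ct_j^{3/2}Z$. By (3),
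$$\|z-P_0\|_{H^{3/2}(\partial\Omega)}\le C\sum_{j\ge1}(k_jt_j)^{3/2}Z\le C(k_0t_0)^{3/2}Z.\tag{10}$$

*Step 2: the sampled remainder.* Apply Theorem 1(2) with $(k,\ell)=(k_j,L+j)$ for $0\le j\le J$, and Theorem 1(3) with $\ell=L$. The total failure probability is at most $5e^{-L}$. The parameters satisfy
$$\kappa_j\le C(1+j)^d2^{(d-1)j}k_0^d/m .$$
For small $c_\theta$, condition (8) gives $\kappa_0\le1/8$ and $\sum_{j\le J}8^{-j}\sqrt{\kappa_j}\le1$. This is where dimension seven enters. On $\partial\Omega$ write $z=P_0+Q+D_{t_J}z$. Then (9) yields
$$|Q|_{\partial\Omega}\le\sum_{j=1}^J|P_j-P_{j-1}|_{\partial\Omega}+Ct_J^{3/2}e^{-L}\le Ct_0^{3/2}Z .$$

The superlevel sets of $E_{w/2}$ on $\partial\Omega$ are caps. Hence its mean over the $y_j$ is at most $C(\langle w\rangle^{-(d-1)/2}+(L+\log m)/m)$. Since $r\ge a+(d-1)/2$ and $t_J\le4^{-J}$, (7) gives
$$\frac1m\sum_j|D_{t_J}z(y_j)|\le CT_J .$$

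*Step 3: the low modes.* Take the discrete scalar product of $z=P_0+Q+D_{t_J}z$ with $P_0$:
$$|P_0|_{\partial\Omega}^2\le|P_0|_{\partial\Omega}\big(|z|_{\partial\Omega}+Ct_0^{3/2}Z\big)+C\|P_0\|_\infty T_J .$$
By (3) and $\|P_0\|_{\partial\Omega}^2\le2|P_0|_{\partial\Omega}^2$,
$$\|P_0\|_{H^{3/2}(\partial\Omega)}\le Ck_0^{3/2}\big(|z|_{\partial\Omega}+t_0^{3/2}Z+k_0^{(d-1)/2}T_J\big).$$
Add (10) and choose $\eta$ so that $C(k_0t_0)^{3/2}\le\theta$. ∎

The two lemmas and Theorem 6 combine into the estimate.

**Theorem 9.** Let $d\ge2$, $2\le p\le\infty$ and $p>(d+1)/4$. Let $\mathbb D\subset\mathbb D_p$, let $u\in B_1(\mathbb D)$, and let $u_h$ be trained to tolerance $\varepsilon$. With $\delta$ as in (2),
$$\mathbb E\|u-u_h\|_X\le C\delta\log^C(e+1/\delta).$$

*Proof.* Since always $\|u-u_h\|_X\le C$, we may assume that $\delta$ is small, and hence that $N,n,m$ are large. Put $L=\log(1/\delta)$. We use that $x\log^C(1/x)$ is increasing near zero.

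If $d\le7$, take $J=\lceil L/a\rceil$. Since $L\le m^{1/(3d+3)}$, condition (8) holds, and $T_J\le C\delta$.

If $d\ge8$, then $L\le\gamma\log m$. The largest $J$ allowed by (8) satisfies $2^{(d-7)J}\ge m/\log^Cm$. Therefore
$$T_J\le m^{-1-2a/(d-7)}\log^Cm=m^{-\gamma}\log^Cm\le C\delta L^C.$$

Insert Lemmas 7 and 8, with a small fixed $\theta$, into Assumption 2.1. With probability at least $1-6\delta$,
$$\|z\|_X\le CL^3\|z\|_h+C\delta L^C\qquad\forall z\in\Sigma .$$
Take $v$ from Theorem 6, which does not depend on the points, and set $z=u_h-v$. Then $\|z\|_h\le2\|u-v\|_h+\varepsilon$ and $\mathbb E\|u-v\|_h\le C\|u-v\|_X\le C\delta L^C$. The exceptional event contributes at most $C\delta$. ∎

## 5. Optimality of the Estimate

We begin with the number of neurons. The hard solution is a radial boundary layer. The proof uses the reduction of radial ridge approximation to quadrature, due to Oskolkov (1997) and Konovalov et al. (2008).

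**Theorem 10.** For every $N$ there is $u\in B_1(\mathbb D_p)$ such that $\|u-v\|_X\ge cN^{-\alpha}$ for all $v=\sum_{j\le N}\varphi_j(\omega_j\cdot x)$ with $|\omega_j|=1$ and $\varphi_j\in C^2(\mathbb R)$.

*Proof.* Let $H_k\asymp k^{d-1}$ be the dimension of the homogeneous polynomials of degree $k$. Let $U_k$ be the Gegenbauer polynomials that are orthonormal for the law of $\omega\cdot x$. They satisfy $|U_k|\le U_k(1)\asymp k^{d/2}$ on $[-1,1]$. For $\Pi$ homogeneous of degree $k$, put
$$W_k(x)=\int_{\partial\Omega}\Pi(\omega)U_k(\omega\cdot x)\,d\omega .$$
The identities of Petrushev (1998) give
$$\int_\Omega\varphi(\omega\cdot x)W_k\,dx=\frac{\hat\varphi_k\,\Pi(\omega)}{H_k},\qquad\hat\varphi_k=\int_\Omega(\varphi U_k)(\omega\cdot x)\,dx.\tag{11}$$
In particular, functions $W_k$ of different degrees are orthogonal, and $\|W_k\|_\Omega^2=\|\Pi\|_{\partial\Omega}^2/H_k$.

Choose $l_0\asymp N^{1/(d-1)}$ with $H_{l_0}\ge2N$, and put $\lambda=C_1l_0^2$. By Lemma 4,
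$$u=c\lambda^{-a}\int_{\partial\Omega}E_{\lambda\omega}\,d\omega\in B_1(\mathbb D_p).$$
Let $k=2l$ with $l_0\le l\le2l_0$. Take an $L^2(\partial\Omega)$-orthonormal basis $(\Pi_i)$ of the homogeneous polynomials of degree $l$ that vanish at all $\omega_j$, and set $\Pi=H_l^{-1}\sum\Pi_i^2$. The basis has at least $H_l/2$ elements, so $\int\Pi\ge1/2$. By rotation invariance, the sum of squares of a full basis equals $H_l$ on the sphere, so $0\le\Pi\le1$. By (11), $W_k$ is orthogonal to $\Delta v$.

Markov's polynomial inequality gives $U_k(1-t)\ge U_k(1)(1-k^2t)$. For $\varphi(\xi)=e^{\lambda(\xi-1)}$ and large $C_1$, it follows that $\hat\varphi_k\ge ck^{d/2}\lambda^{-s}$. Bessel's inequality now yields
$$\|\Delta(u-v)\|_\Omega^2\ge c\lambda^{2s/p}\sum_k\frac{\hat\varphi_k^2}{H_k}\ge c\lambda^{2s/p-d}\ge cN^{-2\alpha}.\qquad∎$$

We turn to the interior points. Networks are analytic, so a layer hidden in an empty cap still affects every sample. The next lemma cancels this effect exactly.

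**Lemma 11.** Let $q\ge n$ be large, $\lambda=q^{1/s}\log^3q$ and $|\omega|=1$. There is a deterministic set $W\subset\{|w|\le6\lambda\}$ with at most $q^C$ elements such that, with probability at least $1-Cn/q$, some function
$$G=E_{3\lambda\omega}+\sum_{w\in W}c_wE_w,\qquad\sum|c_w|\le e^{-c\log^2q},$$
vanishes together with its first and second derivatives at all $x_i$.

*Proof.* Put $\rho=q^{-1/s}$ and $\Omega_j=\{x\in\Omega:t\le2^j\rho\}$, where $t=1-\omega\cdot x$. Let $J\le C\log q$ be the least integer with $2^J\rho\ge2$. The expected number of points in $\Omega_j$ is at most $C2^{js}n/q$, and $s<d$. So, outside an event of probability $Cn/q$, the cap $\Omega_0$ contains no point and each $\Omega_j$ contains at most $2^{jd}$.

Let $\mathcal E_j$ be the span of $e^{\mu\cdot x}$, $\mu\in\{0,\dots,2^j\}^d$, and let $\|\cdot\|_1$ be the $\ell_1$ norm of the coefficients. A function $Q\in\mathcal E_j$ with $\|Q\|_1=1$ is a polynomial of degree at most $d2^j$ in the exponentials of the coordinates. Its maximum modulus on $[1/e,e]^d$ is at least $C^{-2^j}$.

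The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_B|Q|\le(4d|B|/|A|)^k\sup_A|Q|$$
for a polynomial of degree $k$, a convex body $B$ and a measurable $A\subset B$. For large $C_1$ it shows that a uniform point $x\in\Omega$ satisfies $|Q(x)|<q^{-C_12^j}$ with probability at most $q^{-3}$.

For each $i,j$ choose $Q_{ij}\in\mathcal E_j$ with $\|Q_{ij}\|_1=1$, depending only on the points other than $x_i$. We require it to vanish at those of them that lie in $\Omega_j$, whenever they number at most $2^{jd}<\dim\mathcal E_j$. By independence, all $|Q_{ij}(x_i)|\ge q^{-C_12^j}$, outside a further event of probability $nJq^{-3}$.

Set $\lambda_j=\lambda(1-j/(2J))$ within this proof. Define $g_0=e^{-\lambda t}$ and
$$g_j=g_{j-1}-e^{-\lambda_jt}R_j,\qquad R_j=\sum_{x_i\in\Omega_j}e^{\lambda_jt(x_i)}g_{j-1}(x_i)\frac{Q_{ij}}{Q_{ij}(x_i)} .$$
Then $g_j$ vanishes at the points in $\Omega_j$. We claim that
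$$e^{d2^j}\|R_j\|_1\le\exp(-c2^j\log^2q).\tag{12}$$
If this holds for the indices below $j$, then $|g_{j-1}|\le2e^{-\lambda_{j-1}t}$ on $\Omega$. Only points outside $\Omega_{j-1}$ contribute to $R_j$. At those points,
$$(\lambda_{j-1}-\lambda_j)t\ge\frac{2^j\log^3q}{4J}\ge2c\,2^j\log^2q .$$
Hence $\|R_j\|_1\le2nq^{C_12^j}\exp(-2c2^j\log^2q)$, which gives (12) for large $q$.

Each $e^{-\lambda_jt+\mu\cdot x}$ equals $E_{\lambda_j\omega+\mu}$ times a factor at most $e^{d2^j}$, and $|\lambda_j\omega+\mu|\le2\lambda$. Thus $G=g_J^3$ has the required form. ∎

**Lemma 12.** For large $\lambda$ and $|\omega|=1$, there is a smooth $\chi$ that vanishes on $\partial\Omega$ and satisfies, for $|w|\le6\lambda$,
$$\|\chi E_w\|_{\mathcal K}\le C\lambda^a,\qquad\|\chi E_w\|_X\le C\lambda^{2-s/2},\qquad\|\chi E_{3\lambda\omega}\|_X\ge c\lambda^{2-s/2}.$$

*Proof.* Put $\hat t=\lambda t$ and $\hat x=\sqrt\lambda\,x'$, so that $\lambda(1-|x|^2)=2\hat t-\hat t^2/\lambda-|\hat x|^2$. Fix a smooth probability density $\vartheta$ supported in $\{1\le\xi_1\le2,\ |\xi'|\le1\}$, and set
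$$\chi=\lambda(1-|x|^2)\int\vartheta(\xi)\,e^{-\xi_1\hat t+\xi'\cdot\hat x}\,d\xi .$$
Integration by parts turns the polynomial factor into derivatives of $\vartheta$. So $\chi$ is an integral of the same exponentials against a density of bounded $L^1$ norm.

Each exponential has frequency at most $3\lambda$, and on $\Omega$ it is at most $\exp(-\hat t+\sqrt{2\hat t})\le Ce^{-\hat t/2}$. Lemma 4 and (4) give the two upper bounds.

As $\lambda\to\infty$, the rescaled domain increases to the paraboloid $|\hat x|^2<2\hat t$, and $\chi E_{3\lambda\omega}$ converges locally in $C^2$. On the axis the limit is positive and tends to zero, so its second derivative in $\hat t$ is nonzero on some ball. Rescaling gives the lower bound. ∎

**Theorem 13.** Let $n$ be large. Consider a method that returns $\hat u\in X$ from the whole trace of $u$ and the values of $u,\nabla u,\nabla^2u$ at $n$ interior points.

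1. If the points are independent and uniform and the method is measurable, possibly randomized, there is $u\in B_1(\mathbb D_p)$, independent of the points, with
$$\mathbb E\|u-\hat u\|_X\ge c\,n^{-\beta}(\log n)^{-3s\beta}.$$
2. If the method is deterministic and chooses the points, even adaptively, there is $u\in B_1(\mathbb D_p)$ with $\|u-\hat u\|_X\ge c\,n^{-\frac{d+1}{d-1}\beta}$.

*Proof.* (1) Take $q=Cn$ so that Lemma 11 succeeds with probability at least $1/2$. Put
$$z_0=c_1\lambda^{-a}\chi E_{3\lambda\omega},\qquad V=\operatorname{span}\{\chi E_w:w\in W\},$$
with $c_1$ so small that $\|z_0\|_{\mathcal K}\le1/2$. Let $u=\pm z_0+\xi$, with a fair sign and with $\xi$ uniform in the $\mathcal K$-ball of radius $1/2$ in $V$. This prior is supported in $B_1(\mathbb D_p)$ and does not depend on the points.

Fix points for which $G$ exists. Then $z=c_1\lambda^{-a}\chi G$ has zero data, $z-z_0\in V$, and $\|z-z_0\|_{\mathcal K}\le\eta:=Ce^{-c\log^2q}$. Let $\xi'$ be uniform in the ball of radius $1/2-\eta$. The law of $u$ dominates the law of $\pm z+\xi'$ multiplied by the volume ratio $(1-2\eta)^{\dim V}\ge1/2$.

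The functions $z+\xi'$ and $-z+\xi'$ have the same data, so the average of the two errors is at least $\|z\|_X$. The mean error under the prior is therefore at least $\frac14(\|z_0\|_X-C\eta)\ge c\lambda^{-s\beta}$, as claimed.

(2) Let $x_1,\dots,x_n$ be the points chosen for $u=0$. Take $n+1$ unit vectors $\omega_j$ at mutual distance at least $cn^{-1/(d-1)}$, and put $\lambda=C_1n^{2/(d-1)}$. Some nontrivial sum $\sum c_jE_{\lambda\omega_j/2}$ vanishes at all $x_i$. Normalize and relabel so that $c_1=1=\max|c_j|$.

Multiplying by $E_{\lambda\omega_1/2}$ gives $E_{\lambda\omega_1}$ plus a combination of functions $E_w$ with $|w|\le\lambda$. Their coefficients have total size at most
$$\sum_{j\ge2}e^{-\lambda|\omega_1-\omega_j|^2/8},$$
which is as small as we wish when $C_1$ is large, by the separation. Let $G$ be the cube of this product. By Lemma 12 with $\omega=\omega_1$, the function $z=c\lambda^{-a}\chi G$ lies in $B_1(\mathbb D_p)$ and has $\|z\|_X\ge c\lambda^{-s\beta}$. The method returns the same answer for $z$ and $-z$. ∎

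Finally, in dimension eight or more, steep neurons can hide a constant error from the boundary points at little cost in residual.

**Theorem 14.** Let $d\ge8$, $\mathcal L1=0$ and $u=0$.

1. For each $\gamma_1>\gamma$ there is $\gamma_2>\gamma_1$ with the following property. For large $m$, all $N>m$ and all $n$, with probability at least $1/2$ some $v\in\Sigma_{N,1}(\mathbb D_p)$ satisfies
$$\|v\|_h\le Cm^{-\gamma_2},\qquad\|v\|_\Omega\ge cm^{-\gamma_1}.$$
2. For large $n\ge m^3$ and $N\ge n+m+2$, with probability at least $1/2$ some $v\in\Sigma_{N,1}(\mathbb D_p)$ satisfies
$$\|v\|_h=0,\qquad\|v\|_\Omega\ge c\,m^{-2}\,n^{-\beta+\frac{d-7}{2(d+1)}}\log^{-6}n .$$

*Proof.* (1) Put $\lambda=m^{(\gamma_1-1)/a}$. Since $\gamma_1>\gamma$, the quantity $m\lambda^{-(d-7)/2}$ is a negative power of $m$. With the neurons (6), set
$$v=\kappa\Big(1-\sum_{j}\frac{\phi_{\lambda y_j}}{\phi_{\lambda y_j}(y_j)}\Big),\qquad\kappa=\frac c{m\lambda^a}=cm^{-\gamma_1}.$$
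The constant is a multiple of $\phi_0$, so $v\in\Sigma_{m+1,1}(\mathbb D_p)$. With $S=\sum_jE_{\lambda y_j}$ we have
$$|v-\kappa|\le2\kappa S,\qquad|\mathcal Lv|\le C\kappa\lambda^2S,\qquad|v(y_j)|\le2\kappa(S(y_j)-1).$$

The function $\mathbb ES(x)$ is convex and radial, so (4) gives $\mathbb ES(x)\le Cm\lambda^{-(d-1)/2}\le C$ on $\overline\Omega$. The summands are independent and lie in $[0,1]$, hence $\mathbb ES(x)^2\le C\,\mathbb ES(x)$. Integrating over $\Omega$, or omitting the $j$-th summand, we obtain
$$\mathbb E\|S\|_\Omega^2\le Cm\lambda^{-s},\qquad\mathbb E(S(y_j)-1)^2\le Cm\lambda^{-(d-1)/2}.$$
Therefore $\mathbb E\|v\|_h^2+\mathbb E\|v-\kappa\|_\Omega^2\le C\kappa^2m\lambda^{-(d-7)/2}$, and Markov's inequality proves the claim.

(2) Apply Lemma 11 with $q=C_1nm$ and $\omega=y_j$, for each $j$. For large $C_1$, with probability at least $1/2$ all the functions $G_j$ exist and the $y_j$ are $cm^{-2/(d-1)}$-separated.

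Since $n\ge m^3$, we have $\lambda|y_i-y_j|^2\ge c\log^3q$ for $i\ne j$. So the matrix $(G_j(y_i))$ differs from the identity by $o(1/m)$ in each entry as $n\to\infty$. Also $\int_\Omega G_j=o(1/m)$. Hence there are $|c_j|\le2$ such that
$$z=\kappa\Big(1-\sum c_jG_j\Big),\qquad\kappa=\frac c{m\lambda^a},$$
has $\|z\|_h=0$ and mean at least $\kappa/2$. By Lemma 4, $z$ is a series of neurons with coefficients of total size at most one.

Let $\Phi(v)\in\mathbb R^{n+m+1}$ list the values $\mathcal Lv(x_i)$, the values $v(y_j)$ and the mean of $v$. By (5), $\Phi$ can be applied to the series termwise. So $\Phi(z)$ lies in the closure of the convex hull of $\pm\Phi(\mathbb D_p)$. This hull is symmetric and finite dimensional, hence it contains $\Phi(z)/2$. Carathéodory's theorem gives $v\in\Sigma_{n+m+2,1}(\mathbb D_p)$ with $\Phi(v)=\Phi(z)/2$. It remains to note that $a\le2$ and $a/s=\beta-\frac{d-7}{2(d+1)}\le1$. ∎

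**Corollary 15.** Let $\mathbb D=\mathbb D_p$, under the hypotheses of Theorem 9.

1. If $p>2$, that theorem becomes false when $\alpha$ or $\beta$ is increased. The same holds for $\gamma$ if $d\ge8$ and $\mathcal L1=0$.
2. With $\varepsilon=N^{-\alpha}$, a bound of order (1) holds uniformly on $B_1(\mathbb D_p)$ if $p>4$, and fails if $p<4$.

*Proof.* In Theorems 10 and 13(1), the other terms of (2) can be made arbitrarily small. For $\gamma$, use Theorem 14(1) with $\varepsilon=Cm^{-\gamma_2}$, take $u_h=v$ on its event and $u_h=0$ otherwise, and let $N,n\to\infty$. If $p>4$, all exponents in (2) exceed those in (1), which absorbs the logarithm. If $p<4$, then $\beta<1/4$ and Theorem 13(1) applies. ∎

## 6. Conclusion

On the ball, a Sobolev bound on the dictionary turns steep sigmoid neurons into boundary layers, and their shape fixes the exponents. For $p=\infty$ each term of (1) improves by a power or more. This does not conflict with the approximation lower bound of Siegel and Xu (2021), which concerns $L^2$ and a dictionary that is unbounded in $H^2$. For $p=2$ and $d\le6$, boundedness in $H^2$ alone gives no convergence in $n$ that is uniform over the Barron ball. Choosing the points adaptively and deterministically improves the exponent of $n$ by at most the factor $(d+1)/(d-1)$.

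For $d\le7$, about $\log^{3d+3}n$ boundary points make the boundary term negligible. For $d\ge8$, Theorem 14(2) shows that a power of $n$ is needed even for exact minimizers. The particular value $\gamma$ is proved optimal only when a training tolerance is allowed.

We have not optimized the logarithms or the power $1/(3d+3)$, and the constants depend on $d$. Other domains, the range $p\le(d+1)/4$ and the cost of training are not treated.
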